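\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator*{\argmin}{argmin}

\title{Distributed mirror descent for restricted strongly monotone multi-cluster aggregative games: linear convergence, and polylogarithmic inter-cluster traffic for $\ell_1$-well-conditioned games on simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers Nash equilibrium seeking in multi-cluster aggregative games over time-varying digraphs. Under Lipschitz continuity and Bregman restricted strong monotonicity, Zhu, Wang, Liu and Chen proved an $\cO(1/k)$ rate for mirror descent with gradient extrapolation. Under the same hypotheses, and with known bounds on the game and network constants, a variant that uses several rounds of finite-bit messages per step is shown to converge linearly. It takes $\cO(\kappa\ln(1/\varepsilon))$ steps, where $\kappa$ is the condition number. For strategies in $d$-dimensional simplices, a randomized version converges linearly in mean square. On a fixed network, its expected \emph{total} inter-cluster traffic is $\kappa_1^2\ln(1/\varepsilon)$ bits, up to factors polylogarithmic in $d$ and in the game constants. Here $\kappa_1$ is the condition number in the $\ell_1$ norm, which can be small only if the equilibrium is sparse. The gradients may be nonlinear. In contrast, two agents of one cluster may need a number of bits linear in $d$ even when $\kappa_1=4$. Finally, the exact worst-case order of the original algorithm, with its original parameters, is shown to be $1/k^2$.
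\end{abstract}

\section{Introduction}

In an aggregative game, agents affect one another only through the sum of their strategies. Demand response and congestion control are typical examples. Distributed algorithms that approach a Nash equilibrium (NE) at a linear rate are known for strongly monotone aggregative games \cite{Huang,Carn}, and for general games over time-varying or fixed networks \cite{Bian,Tat}. These methods are Euclidean, and their messages are real vectors at least as long as a strategy.

A multi-cluster aggregative game (MAG) adds cooperation: the agents form clusters, and each cluster minimizes the total cost of its members. Euclidean methods with linear rates are available on fixed networks; see \cite{ChenYi} and \cite[Table 1]{Zhu}. Zhu, Wang, Liu and Chen \cite{Zhu} treat time-varying doubly stochastic networks by combining mirror descent, dynamic tracking and the operator extrapolation of \cite{Kot}. Their main result \cite[Theorem 2]{Zhu} is an $\cO(1/k)$ bound on the Bregman divergence to the NE. Faster rates, limited communication and unbalanced networks are left open there.

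Communication is the natural bottleneck when the strategy dimension $d$ is large. Quantization and compression can preserve linear convergence in games \cite{ChenQ,ChenC}. Ren et al.\ \cite{Ren} reduce each transmission to logarithmically many bits on a fixed undirected graph, but leave the resulting slowdown to future work. Bounds on the \emph{total} communication that are logarithmic in $d$ are known in other settings. The closest work is that of Acharya et al.\ \cite{Ach}, who combine mirror descent with Maurey's sampling method \cite{Pis} in convex learning, at a cost polynomial in the inverse accuracy. Sampling is also classical for matrix games and polynomial saddle-point problems \cite{GK,Carmon,BN}, where it produces unbiased estimates of the operator.

These arguments do not carry over directly to a nonlinear game, which need not have a potential and for which sampling is badly biased. For instance, $\sum_i\min\{[x]_i,1/d\}$ is $1$-Lipschitz in the $\ell_1$ norm. It equals $1$ at the center of the simplex, but is at most $n/d$ at every point with $n$ nonzero entries. The key observation here is that the bias need not be small. If $\mathbf w$ is a sampled version of $\mathbf x$ and $F$ is the pseudo-gradient, monotonicity can be applied at $\mathbf w$. It then suffices to control $\E\ip{F(\mathbf w)}{\mathbf w-\mathbf x}$, which is $\cO(1/n)$ for every Lipschitz $F$.

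The contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item Under the hypotheses of \cite{Zhu}, and with the same mirror map, a deterministic finite-bit algorithm improves $\cO(1/k)$ to a linear rate (Theorem~\ref{th:dense}). Compactness is not needed, and doubly stochastic weights can be replaced by agent labels. Unlike the method of \cite{Zhu}, the algorithm uses several rounds per step and needs bounds on the network constants, on all Lipschitz constants and on the initial divergence.
\item On simplices, under restricted strong monotonicity in the $\ell_1$ norm, linear convergence is obtained with expected total inter-cluster traffic polylogarithmic in $d$ when the other constants are fixed (Theorem~\ref{th:sparse}). This is the main result, and I know of no earlier bound of this kind for nonlinear games. Dense equilibria admit polylogarithmic inter-cluster traffic at a sublinear rate (Theorem~\ref{th:entropy}). For general costs, the same saving inside a cluster is impossible (Theorem~\ref{th:lower}).
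\item With no change to its hypotheses or parameters, the algorithm of \cite{Zhu} has rate $\cO(1/k^2)$, and this order is attained (Theorem~\ref{th:original}).
\end{itemize}
Several tools are borrowed. The extrapolated step and its energy function come from \cite{Kot,MT}, and restarts with a recentered mirror map from \cite{JN}. Sampling with a variance that shrinks near a reference point is in the spirit of \cite{Carmon}. Replacing one sample by an independent copy is the stability argument of \cite{BE}. Shrinking quantization grids and the rounding of approximate averages are standard.

\begin{table}[ht]
\centering\small
\caption{Comparison of distributed NE seeking methods.}\label{tab}
\begin{tabular}{lllll}
\hline
Work & Game & Network & Rate & Dependence of communication on $d$\\
\hline
\cite{ChenYi} & MAG & Fixed & Linear & Real vectors\\
\cite{Ren} & Noncooperative & Fixed & Linear & $\cO(\ln d)$ bits per message\\
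\cite{Zhu} & MAG & Time-varying & $\cO(1/k)$ & $d$ reals per message\\
Theorem~\ref{th:dense} & MAG & Time-varying & Linear & $\cO(d\ln^2d)$ bits in total\\
Theorem~\ref{th:sparse} & MAG, simplices & Time-varying & Linear & $\cO(\ln^4d)$ inter-cluster bits in total\\
\hline
\end{tabular}

\smallskip
Totals are per digit of accuracy, for fixed game and network constants. The last one is an expectation.
\end{table}

\emph{Notations}: The norm $\|\cdot\|$ on $\R^d$ is any norm with $\|u\|_\infty\le\|u\|\le\|u\|_1$. Its dual $\|\cdot\|_*$ obeys the same bounds. For a profile $\mathbf x=(x_1,\dots,x_m)$, set $\|\mathbf x\|^2=\sum_j\|x_j\|^2$ and $\|\mathbf x\|_*^2=\sum_j\|x_j\|_*^2$. The unit vectors are $e_1,\dots,e_d$, their convex hull is $\mathcal S_d$, and $[u]_i$ is the $i$th entry of $u$. The map $\mathcal Q_\rho$ rounds each entry to a nearest multiple of $\rho$. For a sequence, $\Delta u_k=u_k-u_{k-1}$.

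\section{Problem Formulation}

\subsection{Multi-cluster Aggregative Games}

The agents $1,\dots,m$ are partitioned into clusters $\mathcal M^1,\dots,\mathcal M^h$ of sizes $m^1,\dots,m^h$. Agent $j$ chooses $x_j\in\Omega_j\subset\R^d$ and has a private cost $f_j(x_j,\psi(\mathbf x))$, where $\psi(\mathbf x)=\sum_ix_i$. Let $\Omega=\prod_j\Omega_j$. A profile is an NE if no cluster $l$ can lower $\sum_{j\in\mathcal M^l}f_j(x_j,\psi(\mathbf x))$ by changing the strategies of its members. For $j\in\mathcal M^l$, put
\[
G_j(\mathbf x,z)=\nabla_1f_j(x_j,z)+\sum_{i\in\mathcal M^l}\nabla_2f_i(x_i,z),\qquad F_j(\mathbf x)=G_j(\mathbf x,\psi(\mathbf x)).
\]
The pseudo-gradient is $F=(F_1,\dots,F_m)$.

\begin{asum}\label{as:convex}
Each $\Omega_j$ is nonempty, closed and convex. Each $f_j$ is continuously differentiable on $\Omega_j\times\R^d$. The cost of each cluster is convex in the strategies of that cluster.
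\end{asum}

Thus $\mathbf x^*\in\Omega$ is an NE exactly when $\ip{F(\mathbf x^*)}{\mathbf x-\mathbf x^*}\ge0$ for all $\mathbf x\in\Omega$.

\begin{asum}\label{as:lip}
There are $\Lambda\ge L>0$ such that, for all $j$, all $\mathbf x,\mathbf x'\in\Omega$ and all $z,z'\in\R^d$,
\begin{gather*}
\|F(\mathbf x)-F(\mathbf x')\|_*\le L\|\mathbf x-\mathbf x'\|,\qquad
\|G_j(\mathbf x,z)-G_j(\mathbf x,z')\|_*\le\Lambda\|z-z'\|,\\
\|\nabla_2f_j(x_j,z)-\nabla_2f_j(x_j',z')\|_*\le\Lambda(\|x_j-x_j'\|+\|z-z'\|).
\end{gather*}
\end{asum}

Agent $j$ uses a differentiable mirror map $\phi_j$ that is $1$-strongly convex on $\Omega_j$ with respect to $\|\cdot\|$. The Bregman divergence satisfies
\[
D(\mathbf x,\mathbf u)=\sum_j\big(\phi_j(u_j)-\phi_j(x_j)-\ip{\nabla\phi_j(x_j)}{u_j-x_j}\big)\ge\tfrac12\|\mathbf x-\mathbf u\|^2 .
\]
Two alternative monotonicity conditions are considered.

\begin{asum}\label{as:breg}
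There are an NE $\mathbf x^*$ and $\mu\in(0,L]$ such that $\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge2\mu D(\mathbf x,\mathbf x^*)$ on $\Omega$.
\end{asum}

\begin{asum}\label{as:simplex}
Every $\Omega_j$ equals $\mathcal S_d$ with $d\ge2$, and $\|\cdot\|$ is the $\ell_1$ norm. There are an NE $\mathbf x^*$ and $\mu_1\in(0,L]$ such that $\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge\mu_1\|\mathbf x-\mathbf x^*\|^2$ on $\Omega$. Write $\kappa_1=L/\mu_1$.
\end{asum}

\begin{rem}\label{rem:compare}
Assumptions 1--3 of \cite{Zhu} imply Assumptions \ref{as:convex}--\ref{as:breg} for the Euclidean norm, with $\Lambda=\max\{L,\sqrt m\bar L,\hat L\}$ in their notation. On simplices they also imply Assumption~\ref{as:simplex}. Indeed, Euclidean Lipschitz constants remain valid for the $\ell_1$ norm. If $x_j^*$ has at most $\nu$ nonzero entries, then $x_j-x_j^*$ sums to zero and has at most $\nu$ negative entries. Hence
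\begin{equation}\label{eq:cone}
\|x_j-x_j^*\|_1^2\le4\nu\|x_j-x_j^*\|_2^2,
\end{equation}
and $\kappa_1=4\nu L/\mu$ is admissible.

Assumption~\ref{as:breg}, like its counterpart in \cite{Zhu}, cannot hold for the entropy on $\mathcal S_d$ with $d\ge2$. Its left side is bounded, while $D(\mathbf x,\mathbf x^*)\to\infty$ as $x_j$ approaches a vertex other than $x_j^*$. The entropy is covered by Theorem~\ref{th:entropy}.
\end{rem}

\subsection{Communication Networks}

As in \cite{Zhu}, an inter-cluster digraph connects all agents, and each cluster has its own intra-cluster digraph. The edges change from round to round. In a round, an agent broadcasts one message to its out-neighbors. The \emph{traffic} on a network is the largest total number of bits broadcast on it by one agent. Each agent knows $m$ and the size of its own cluster.

\begin{asum}\label{as:net}
In each network, the union of the graphs over rounds $iQ,\dots,(i+1)Q-1$ is strongly connected for every $i\ge0$. In addition, one of the following holds.
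\begin{itemize}
\item[(a)] The graphs carry doubly stochastic weight matrices, whose diagonal entries and edge weights are at least $\gamma>0$.
\item[(b)] The agents know their distinct labels in $\{1,\dots,m\}$. No weights are required.
\end{itemize}
\end{asum}

\begin{lem}[{\cite{Ned}; see \cite[Lemma 1]{Zhu}}]\label{lem:mix}
In case (a), there are $\beta\ge1$ and $\eta\in(0,1)$ such that, for each network with $M$ agents, all entries of a product of $t\ge1$ consecutive weight matrices are within $\beta\eta^{t-1}$ of $1/M$. One may take $\beta=2$ and $\eta=(1-\gamma/(4m^2))^{1/Q}$.
\end{lem}

In case (a), the agents are given a valid pair $(\beta,\eta)$, and $\tau=1/(1-\eta)$. In case (b), they are given $Q$, and one sets $\beta=1$ and $\tau=m^2Q$.

\section{Algorithm Design}

The algorithm communicates only through a routine $\Sum$. Each agent $j$ supplies $b_j\in\mathbb Z^d$ and receives the sum over its network. The routine runs either on the inter-cluster network, written $\Sum^0$, or simultaneously on all intra-cluster networks, written $\Sum^l$. A vector is transmitted as a self-delimiting list of its nonzero entries and their indices. Let $B=\max\{2,\max_j\|b_j\|_\infty\}$.

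In case (a), the agents first obtain $\hat B=2^{\lceil\log_2B\rceil}$. To do so, they propagate the largest exponent on the inter-cluster network for $T_0$ rounds, where $T_0\ge1$ is minimal with $\beta\eta^{T_0-1}<1/m$. Let $T\ge1$ be minimal with $4m^2\hat B\beta\eta^{T-1}<1$. Starting from $v_j=b_j$, each agent repeats the following $T$ times: it sends $\mathcal Q_{1/(2mT)}(v_j)$ and replaces $v_j$ by the weighted average of the rounded vectors, its own included. It returns $\mathcal Q_1(Mv_j)$, where $M$ is the size of the network.

In case (b), the routine has $m$ slots of $mQ$ rounds. In slot $i$, every agent that holds $b_i$ forwards it. Each agent adds up the vectors of its network.

On simplices, strategies are sparsified before use. Fix an index set $I_j$ and an integer $n\ge1$. Split $x_j=x_j^I+a_j\pi_j$, where $x_j^I$ keeps the entries in $I_j$, the scalar $a_j=a_j(x_j)$ is the mass outside $I_j$, and $\pi_j\in\mathcal S_d$. Draw independent vertices $\xi_{j,1},\dots,\xi_{j,n}$ of $\mathcal S_d$ with mean $\pi_j$, and set
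\begin{equation}\label{eq:sample}
w_j=x_j^I+\frac{a_j}{n}\sum_{i=1}^n\xi_{j,i}.
\end{equation}
If $a_j=0$, then $w_j=x_j$. In all cases $w_j\in\mathcal S_d$, $\E w_j=x_j$ and $|\supp w_j|\le|I_j|+n$. Every agent uses fresh draws at every step.

Algorithm~\ref{alg} runs in stages, and stage $s$ starts from a center $\mathbf c_s$. It has two modes.

\emph{Dense mode} is used under Assumption~\ref{as:breg}. The mirror maps are the given ones, $\mathbf w_k=\mathbf x_k$, and $\mathbf c_{s+1}=\mathbf x_N$. The number $R>0$ satisfies $R^2\ge D(\mathbf c_0,\mathbf x^*)$.

\emph{Sparse mode} is used under Assumption~\ref{as:simplex}. Set
\begin{gather*}
q=2+2\ln d,\qquad p=\frac q{q-1},\qquad\Gamma=\mathrm e\,(q-1),\qquad\mu=\frac{\mu_1}\Gamma,\qquad R^2=2\Gamma m,\\
K=\min\{d,2\lfloor\kappa_1\rfloor+1\},\qquad n=\lceil1400\,\Gamma\kappa_1\rceil .
\end{gather*}
In stage $s$, agent $j$ uses $\phi_j(u)=\frac\Gamma2\|u-c_{j,s}\|_p^2$ and lets $I_j$ index $K$ largest entries of $c_{j,s}$. It obtains $w_{j,k}$ from $x_{j,k}$ by \eqref{eq:sample}. The next center is $\mathbf c_{s+1}=\mathbf w_J$, where $J$ is uniform on $\{1,\dots,N\}$ and independent of the other draws. The agents generate $J$ by applying $\Sum^0$ to private uniform residues modulo $N$.

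In both modes, the remaining parameters are
\begin{equation}\label{eq:par}
\kappa=\frac L\mu,\qquad\alpha=\frac1{12L},\qquad N=\lceil100\kappa\rceil,\qquad r_s=2^{-s}R,\qquad\rho_s=\frac{\mu r_s}{6\Lambda m^2d}.
\end{equation}

\begin{algorithm}[ht]
\caption{Extrapolated mirror descent with integer messages}\label{alg}
\textbf{Initialization:} Choose $\mathbf c_0\in\Omega$. Each agent sets its registers $\hat w_j,\hat u_j,z_j,y_j$ to zero. They are never reset.

\textbf{Stage $s\ge0$:} Put $\mathbf x_0=\mathbf c_s$ and $\rho=\rho_s$. For $k=0,\dots,N$, agent $j\in\mathcal M^l$ forms $w_{j,k}$ and performs
\begin{align*}
&\hat w_j^+=\mathcal Q_\rho(w_{j,k}),&&z_j\leftarrow z_j+\rho\Sum^0\big((\hat w_j^+-\hat w_j)/\rho\big),&&\hat w_j\leftarrow\hat w_j^+,\\
&\hat u_j^+=\mathcal Q_{\Lambda\rho}(\nabla_2f_j(w_{j,k},z_j)),&&y_j\leftarrow y_j+\Lambda\rho\Sum^l\big((\hat u_j^+-\hat u_j)/(\Lambda\rho)\big),&&\hat u_j\leftarrow\hat u_j^+.
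\end{align*}
It sets $g_{j,k}=\nabla_1f_j(w_{j,k},z_j)+y_j$, with the convention $g_{j,-1}=g_{j,0}$. If $k<N$, it computes
\begin{equation}\label{eq:step}
x_{j,k+1}=\argmin_{u\in\Omega_j}\big\{\ip{\alpha(2g_{j,k}-g_{j,k-1})-\nabla\phi_j(x_{j,k})}{u}+\phi_j(u)\big\}.
\end{equation}
At the end of the stage, $\mathbf c_{s+1}$ is chosen according to the mode.
\end{algorithm}

\section{Convergence Analysis}

The complexity bounds contain the logarithmic factor
\[
\chi=\ln\Big(2\beta\tau md\,\frac\Lambda\mu\Big(1+\frac HR\Big)\Big),\qquad
H=\max_j\Big(\|c_{j,0}\|+\frac{\|\nabla_2f_j(c_{j,0},\psi(\mathbf c_0))\|_*}\Lambda\Big).
\]
In this section, constants hidden in $\cO(\cdot)$ are absolute. Over finitely many stages, the iterates take finitely many values, so all expectations are finite.

\subsection{Preliminary Results}

Assumptions \ref{as:convex}, \ref{as:lip} and \ref{as:net} are in force in this subsection. The first two lemmas concern communication.

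\begin{lem}\label{lem:sum}
The routine $\Sum$ returns the exact sum after $\cO(\tau\ln(\beta mB))$ rounds. If $|\bigcup_j\supp b_j|\le S$ with $S\ge1$, each message has $\cO(S\ln(\beta\tau mdB))$ bits.
\end{lem}

\begin{proof}
Consider case (a). By Lemma~\ref{lem:mix}, a product of $T_0$ inter-cluster matrices is positive, so every agent learns $\hat B$. Without rounding, each entry of the final $v_j$ would differ from the network mean by at most $m\hat B\beta\eta^{T-1}<1/(4m)$. Stochastic matrices do not increase the maximum norm, so the $T$ roundings add at most $1/(4m)$. Thus $Mv_j$ is at entrywise distance less than $1/2$ from the integer sum. All transmitted entries are multiples of $1/(2mT)$ in $[-\hat B,\hat B]$, and they vanish outside $\bigcup_j\supp b_j$. Finally, $T_0+T=\cO(\tau\ln(\beta mB))$.

In case (b), a slot contains at least $m-1$ complete blocks of $Q$ rounds. Each block informs a new agent of the network until all are informed. Every message is one of the vectors $b_i$.
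\end{proof}

\begin{lem}\label{lem:eval}
At every step of stage $s$,
\begin{equation}\label{eq:err}
\|\mathbf g_k-F(\mathbf w_k)\|_*\le\delta_s:=\Lambda m^2d\rho_s .
\end{equation}
With the parameters \eqref{eq:par}, $\delta_s=\mu r_s/6$. Suppose further that $\E\|\mathbf w_k-\mathbf x^*\|^2\le Nr_s^2$ at every step of every stage $s$. Then a stage takes $\cO(\kappa\tau\chi)$ rounds in expectation. Its expected traffic is $\cO(S\kappa\tau\chi^2)$ on any network whose calls obey the support bound $S$ of Lemma~\ref{lem:sum}.
\end{lem}

\begin{proof}
The grids are nested, so the arguments of $\Sum$ are integer vectors. By induction, $z_j=z:=\sum_i\hat w_i$ and $y_j=\sum_{i\in\mathcal M^l}\hat u_i$ after each update. Hence
\[
\|z-\psi(\mathbf w_k)\|\le md\rho_s/2,\qquad\|g_{j,k}-G_j(\mathbf w_k,z)\|_*\le\Lambda md\rho_s/2 .
\]
Assumption~\ref{as:lip} gives $\|g_{j,k}-F_j(\mathbf w_k)\|_*\le\Lambda md\rho_s$, which implies \eqref{eq:err}.

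Let $\mathbf w^-$ and $z^-$ belong to the preceding evaluation, whose grid size is at most $2\rho_s$. Then $\|z-z^-\|\le\sqrt m\|\mathbf w_k-\mathbf w^-\|+\frac32md\rho_s$. By Assumption~\ref{as:lip}, both calls of the current step satisfy
\begin{equation}\label{eq:B}
B\le\frac{\|\mathbf w_k-\mathbf w^-\|+\|z-z^-\|}{\rho_s}+2\le\frac{2m\|\mathbf w_k-\mathbf w^-\|}{\rho_s}+4md .
\end{equation}
For the very first evaluation, this holds with $\mathbf w^-=\mathbf c_0$, $z^-=\psi(\mathbf c_0)$ and an additional term $H/\rho_0$. In both modes $\|\mathbf c_0-\mathbf x^*\|^2\le2R^2$.

The hypothesis now gives $\E\|\mathbf w_k-\mathbf w^-\|\le3\sqrt Nr_s$, so $\ln\E B=\cO(\chi)$ by \eqref{eq:par}. The function $t\mapsto\ln^2(\mathrm e+t)$ is concave for $t\ge0$, and therefore $\E\ln^2B=\cO(\chi^2)$. Apply Lemma~\ref{lem:sum} to the $\cO(\kappa)$ calls of a stage. The propagation of exponents and the generation of $J$ fit within the same bounds.
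\end{proof}

Next, the effect of one mirror step is measured by
\[
\Phi_k(\mathbf u)=D(\mathbf x_k,\mathbf u)-\alpha\ip{\Delta\mathbf g_k}{\mathbf x_k-\mathbf u}+\alpha^2\|\Delta\mathbf g_k\|_*^2,
\]
where $D$ is the divergence of the current stage. Note that $\Phi_0(\mathbf u)=D(\mathbf x_0,\mathbf u)$.

\begin{lem}\label{lem:step}
For every $\mathbf u\in\Omega$ and $1\le k\le N$,
\begin{gather}
\tfrac12D(\mathbf x_k,\mathbf u)\le\Phi_k(\mathbf u)\le\tfrac32D(\mathbf x_k,\mathbf u)+2\alpha^2\|\Delta\mathbf g_k\|_*^2,\label{eq:sandwich}\\
\alpha\ip{\mathbf g_k}{\mathbf x_k-\mathbf u}\le\Phi_{k-1}(\mathbf u)-\Phi_k(\mathbf u)+\alpha^2\|\Delta\mathbf g_k\|_*^2-\tfrac14\|\Delta\mathbf x_k\|^2.\label{eq:onestep}
\end{gather}
\end{lem}

\begin{proof}
Young's inequality gives $\alpha|\ip{\Delta\mathbf g_k}{\mathbf x_k-\mathbf u}|\le\alpha^2\|\Delta\mathbf g_k\|_*^2+\frac12D(\mathbf x_k,\mathbf u)$, which proves \eqref{eq:sandwich}. The optimality condition of \eqref{eq:step} and the three-point identity give
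\begin{equation}\label{eq:three}
\alpha\ip{\mathbf g_{k-1}+\Delta\mathbf g_{k-1}}{\mathbf x_k-\mathbf u}\le D(\mathbf x_{k-1},\mathbf u)-D(\mathbf x_k,\mathbf u)-\tfrac12\|\Delta\mathbf x_k\|^2 .
\end{equation}
The inner product on the left equals
\[
\ip{\mathbf g_k}{\mathbf x_k-\mathbf u}-\ip{\Delta\mathbf g_k}{\mathbf x_k-\mathbf u}+\ip{\Delta\mathbf g_{k-1}}{\mathbf x_{k-1}-\mathbf u}+\ip{\Delta\mathbf g_{k-1}}{\Delta\mathbf x_k}.
\]
Using $-\alpha\ip{\Delta\mathbf g_{k-1}}{\Delta\mathbf x_k}\le\alpha^2\|\Delta\mathbf g_{k-1}\|_*^2+\frac14\|\Delta\mathbf x_k\|^2$ yields \eqref{eq:onestep}.
\end{proof}

In the rest of this subsection, $\Omega_j=\mathcal S_d$ and $\|\cdot\|$ is the $\ell_1$ norm. Two standard facts are used \cite{BCL}: the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$. Since $d^{2/q}\le\mathrm e$, one also has
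\begin{equation}\label{eq:norms}
\|u\|_p^2\le\|u\|_1^2\le\mathrm e\|u\|_p^2,\qquad\|u\|_\infty^2\le\|u\|_q^2\le\mathrm e\|u\|_\infty^2 .
\end{equation}
As $\Gamma(p-1)=\mathrm e$, the mirror maps of the sparse mode are $1$-strongly convex. Smoothness gives $\E\|\sum_tM_t\|_q^2\le(q-1)\sum_t\E\|M_t\|_q^2$ for martingale differences $M_t$ in $\R^d$. Applying this to each agent's block, profile-valued martingale differences satisfy
\begin{equation}\label{eq:mart}
\E\Big\|\sum_t\mathbf M_t\Big\|_*^2\le\Gamma\sum_t\E\|\mathbf M_t\|_*^2 .
\end{equation}

The following lemma takes the place of unbiasedness.

\begin{lem}\label{lem:sample}
Fix any sets $I_j$ and any $n\ge1$. Let $\mathbf w$ be drawn from $\mathbf x$ by \eqref{eq:sample}, and put $\bar F(\mathbf x)=\E F(\mathbf w)$ and $\sigma^2(\mathbf x)=\frac{4\Gamma}n\sum_ja_j(x_j)^2$. Then, for all $\mathbf x,\mathbf x'\in\Omega$,
\begin{align}
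\E\ip{F(\mathbf w)}{\mathbf w-\mathbf x}&\le L\sigma^2(\mathbf x),\label{eq:corr}\\
\E\|F(\mathbf w)-\bar F(\mathbf x)\|_*^2&\le L^2\sigma^2(\mathbf x),\label{eq:var}\\
\|\bar F(\mathbf x)-\bar F(\mathbf x')\|_*^2&\le L^2\big(9\|\mathbf x-\mathbf x'\|^2+\sigma^2(\mathbf x)\big).\label{eq:meanlip}
\end{align}
\end{lem}

\begin{proof}
Let $\mathbf w^{j,i}\in\Omega$ be obtained by replacing $\xi_{j,i}$ with an independent copy. Then
\begin{equation}\label{eq:replace}
\|F(\mathbf w)-F(\mathbf w^{j,i})\|_*\le2La_j/n .
\end{equation}
The vector $\xi_{j,i}-\pi_j$ has mean zero, has $\ell_1$ norm at most $2$, and is independent of $\mathbf w^{j,i}$. Hence
\[
\E\ip{F(\mathbf w)}{\mathbf w-\mathbf x}=\sum_{j,i}\frac{a_j}n\E\ip{F_j(\mathbf w)-F_j(\mathbf w^{j,i})}{\xi_{j,i}-\pi_j}\le\frac{4L}n\sum_ja_j^2,
\]
which proves \eqref{eq:corr}.

Now reveal the draws one at a time. The increment of the Doob martingale of $F(\mathbf w)$ at the draw $(j,i)$ is a conditional expectation of $F(\mathbf w)-F(\mathbf w^{j,i})$. Thus \eqref{eq:replace} and \eqref{eq:mart} prove \eqref{eq:var}.

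For \eqref{eq:meanlip}, consider one agent and omit its index. Write $x=x^I+a\pi$ and $x'=x'^I+a'\pi'$, and suppose first that $a\ge a'>0$. Couple the $n$ pairs of draws independently, so that each pair differs with probability $\frac12\|\pi-\pi'\|_1$. If $X$ counts the differing pairs, then
\[
\|w-w'\|_1\le Y:=\|x^I-x'^I\|_1+(a-a')+2a'X/n .
\]
With $t=\|a\pi-a'\pi'\|_1$, one has $a-a'\le t$ and $a'\|\pi-\pi'\|_1\le(a-a')+t\le2t$. Therefore $\E Y\le3\|x-x'\|_1$. Since $X$ is binomial, the variance of $Y$ is at most $a'^2/n$. It follows that
\[
\E\|w-w'\|_1^2\le9\|x-x'\|_1^2+\min\{a,a'\}^2/n .
\]
This bound is symmetric in $x$ and $x'$. It also holds if $\min\{a,a'\}=0$, because then $\|w-w'\|_1=\|x-x'\|_1$. Couple the agents independently, sum over them, and use $\|\bar F(\mathbf x)-\bar F(\mathbf x')\|_*^2\le L^2\E\|\mathbf w-\mathbf w'\|^2$.
\end{proof}

\begin{lem}\label{lem:stage}
Consider a stage of any length $N$ that starts at a given $\mathbf c$, uses \eqref{eq:sample} with fixed $I_j$ and $n$, takes $\alpha=1/(12L)$, and satisfies $\|\mathbf g_k-F(\mathbf w_k)\|_*\le\delta$. There is a random variable $Z$ such that, simultaneously for all $\mathbf u\in\Omega$,
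\[
\sum_{k=1}^N\ip{F(\mathbf w_k)}{\mathbf w_k-\mathbf u}\le12LD(\mathbf c,\mathbf u)+\delta\sum_{k=1}^N\|\mathbf x_k-\mathbf u\|+Z,
\]
and $\E Z\le2L\sum_{k=0}^N\E\sigma^2(\mathbf x_k)+4N\delta^2/(3L)$.
\end{lem}

\begin{proof}
Sum \eqref{eq:onestep}, use $\Phi_N\ge0$, and divide by $\alpha$. Replacing $\mathbf g_k$ by $F(\mathbf w_k)$ gives the first inequality with
\[
Z=\sum_{k=1}^N\Big(\frac{\|\Delta\mathbf g_k\|_*^2}{12L}-3L\|\Delta\mathbf x_k\|^2+\ip{F(\mathbf w_k)}{\mathbf w_k-\mathbf x_k}\Big).
\]
Split $\Delta\mathbf g_k$ into four terms: $\bar F(\mathbf x_k)-\bar F(\mathbf x_{k-1})$, $F(\mathbf w_k)-\bar F(\mathbf x_k)$, $\bar F(\mathbf x_{k-1})-F(\mathbf w_{k-1})$, and a remainder of norm at most $2\delta$. Each $\mathbf x_k$ is determined before $\mathbf w_k$ is drawn, so Lemma~\ref{lem:sample} applies conditionally. It gives
\[
\E\|\Delta\mathbf g_k\|_*^2\le36L^2\E\|\Delta\mathbf x_k\|^2+8L^2\E\sigma^2(\mathbf x_k)+4L^2\E\sigma^2(\mathbf x_{k-1})+16\delta^2 .
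\]
By this and \eqref{eq:corr}, the $k$th term of $Z$ has mean at most $\frac53L\E\sigma^2(\mathbf x_k)+\frac13L\E\sigma^2(\mathbf x_{k-1})+4\delta^2/(3L)$.
\end{proof}

The last lemma shows that the sampling error vanishes at the NE.

\begin{lem}\label{lem:tail}
Under Assumption~\ref{as:simplex}, $|\supp x_j^*|\le K$ for every $j$. In a stage of the sparse mode with center $\mathbf c$, every $\mathbf x\in\Omega$ satisfies
\begin{equation}\label{eq:tail}
a_j(x_j)\le\|x_j-x_j^*\|_1+\|c_j-x_j^*\|_1 .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $A=\supp x_j^*$ contains $\nu\ge1$ disjoint pairs $\{i_t,i_t'\}$. Let $\mathbf u_t$ be zero outside block $j$ and equal to $\pm\omega(e_{i_t}-e_{i_t'})$ in that block. The signs are independent and uniform, and $\omega$ is the smallest positive entry of $x_j^*$. Put $\mathbf u=\sum_t\mathbf u_t$. The points $\mathbf x^*+\mathbf u$ and $\mathbf x^*+\mathbf u-\mathbf u_t$ are feasible, and the latter is independent of $\mathbf u_t$. Thus
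\[
\mu_1(2\omega\nu)^2\le\E\ip{F(\mathbf x^*+\mathbf u)}{\mathbf u}=\sum_t\E\ip{F(\mathbf x^*+\mathbf u)-F(\mathbf x^*+\mathbf u-\mathbf u_t)}{\mathbf u_t}\le\nu L(2\omega)^2 .
\]
Hence $\nu\le\lfloor\kappa_1\rfloor$ and $|A|\le K$.

It follows that $|A\setminus I_j|\le|I_j\setminus A|$. By the choice of $I_j$, the mass of $c_j$ on $A\setminus I_j$ is at most its mass on $I_j\setminus A$, where $x_j^*$ vanishes. Therefore
\[
a_j(x_j^*)\le\sum_{i\in A\setminus I_j}|[x_j^*-c_j]_i|+\sum_{i\in I_j\setminus A}[c_j]_i\le\|c_j-x_j^*\|_1 .
\]
Finally, $a_j(x_j)\le a_j(x_j^*)+\|x_j-x_j^*\|_1$.
\end{proof}

\subsection{Main Results}

The first theorem covers every game, mirror map and network admitted in \cite[Theorem 2]{Zhu}.

\begin{thm}\label{th:dense}
Let Assumptions \ref{as:convex}, \ref{as:lip}, \ref{as:breg} and \ref{as:net} hold, and run Algorithm~\ref{alg} in dense mode. In every stage $s$,
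\[
D(\mathbf c_s,\mathbf x^*)\le4^{-s}R^2,\qquad D(\mathbf x_k,\mathbf x^*)\le3\cdot4^{-s}R^2\quad(0\le k\le N).
\]
For $0<\varepsilon\le R^2/4$, a center with $D(\mathbf c_s,\mathbf x^*)\le\varepsilon$ is reached after $\cO(\kappa\ln(R^2/\varepsilon))$ mirror steps and $\cO(\kappa\tau\chi\ln(R^2/\varepsilon))$ rounds. The traffic on each network is $\cO(d\kappa\tau\chi^2\ln(R^2/\varepsilon))$ bits.
\end{thm}

\begin{proof}
Write $D_k=D(\mathbf x_k,\mathbf x^*)$, $\Phi_k=\Phi_k(\mathbf x^*)$ and $\delta=\mu r_s/6$, and assume $D_0\le r_s^2$. Assumption~\ref{as:breg} and \eqref{eq:err} give
\[
\ip{\mathbf g_k}{\mathbf x_k-\mathbf x^*}\ge2\mu D_k-\delta\sqrt{2D_k}\ge\tfrac32\mu D_k-\delta^2/\mu .
\]
Also $\|\Delta\mathbf g_k\|_*^2\le2L^2\|\Delta\mathbf x_k\|^2+8\delta^2$, so $2\alpha^2\|\Delta\mathbf g_k\|_*^2\le\frac14\|\Delta\mathbf x_k\|^2+\frac43\alpha\delta^2/\mu$. Substitution in \eqref{eq:onestep} yields
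\[
\Phi_k+\tfrac32\mu\alpha D_k+\alpha^2\|\Delta\mathbf g_k\|_*^2\le\Phi_{k-1}+\tfrac73\alpha\delta^2/\mu .
\]
By \eqref{eq:sandwich} and $2\mu\alpha\le1$, the left side is at least $(1+\mu\alpha)\Phi_k$. Hence
\[
D_k\le2\Phi_k\le2(1+\mu\alpha)^{-k}D_0+\frac{14\delta^2}{3\mu^2}\le\Big(2(1+\mu\alpha)^{-k}+\frac7{54}\Big)r_s^2\le3r_s^2 .
\]
Since $(1+\mu\alpha)^N\ge(13/12)^{100}>100$, one gets $D_N\le r_s^2/4$, which completes the induction on $s$. Moreover $\|\mathbf w_k-\mathbf x^*\|^2\le6r_s^2$, so Lemma~\ref{lem:eval} applies with $S=d$. It suffices to run $\lceil\log_4(R^2/\varepsilon)\rceil$ stages.
\end{proof}

On simplices, the factor $d$ can be removed from the inter-cluster traffic.

\begin{thm}\label{th:sparse}
Let Assumptions \ref{as:convex}, \ref{as:lip}, \ref{as:simplex} and \ref{as:net} hold, and run Algorithm~\ref{alg} in sparse mode. Then
\[
\E\|\mathbf c_s-\mathbf x^*\|^2\le11m\,4^{-s},
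\]
and $3^s\|\mathbf c_s-\mathbf x^*\|^2\to0$ almost surely. For $0<\varepsilon\le1/2$, mean square error $\varepsilon$ is reached after $\cO(\kappa_1\ln d\,\ln(m/\varepsilon))$ mirror steps and $\cO(\kappa_1\tau\chi\ln d\,\ln(m/\varepsilon))$ expected rounds. The expected inter-cluster traffic is
\begin{equation}\label{eq:traffic}
\cO\big(m\tau\kappa_1^2\chi^2\ln^2d\;\ln(m/\varepsilon)\big)\text{ bits}.
\end{equation}
If $\supp\nabla_2f_j(x_j,z)\subset\supp x_j$ for all $j$, $x_j$ and $z$, then \eqref{eq:traffic} also bounds the expected intra-cluster traffic.
\end{thm}

\begin{proof}
Let $V(\mathbf x)=\frac\Gamma2\sum_j\|x_j-x_j^*\|_p^2$. By \eqref{eq:norms} and $\mu=\mu_1/\Gamma$,
\begin{equation}\label{eq:V}
\|\mathbf x-\mathbf x^*\|^2\le\frac{2\mathrm e}\Gamma V(\mathbf x)\le2V(\mathbf x),\qquad\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge2\mu V(\mathbf x),\qquad V(\mathbf c_0)\le R^2 .
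\end{equation}
Condition on the history before stage $s$, and write $\mathbf c=\mathbf c_s$, $\delta=\mu r_s/6$ and $U=\sum_{k=1}^N\E V(\mathbf w_k)$. The divergence of this stage satisfies $D(\mathbf c,\mathbf x^*)=V(\mathbf c)$.

Jensen's inequality gives $\E\|\mathbf x_k-\mathbf x^*\|^2\le\E\|\mathbf w_k-\mathbf x^*\|^2$. Use this for $k\ge1$, and use $\mathbf x_0=\mathbf c$ for $k=0$. Then \eqref{eq:tail}, \eqref{eq:V} and $n\ge512\mathrm e\kappa$ imply
\[
\sum_{k=0}^N\E\sigma^2(\mathbf x_k)\le\frac{8\Gamma}n\sum_{k=0}^N\big(\E\|\mathbf x_k-\mathbf x^*\|^2+\|\mathbf c-\mathbf x^*\|^2\big)\le\frac{U+(N+2)V(\mathbf c)}{32\kappa}.
\]
Likewise, $\delta t\le\delta^2/\mu+\mu t^2/4$ gives $\delta\sum_{k=1}^N\E\|\mathbf x_k-\mathbf x^*\|\le N\delta^2/\mu+\mu U/2$. Lemma~\ref{lem:stage} with $\mathbf u=\mathbf x^*$ now yields
\[
2\mu U\le12LV(\mathbf c)+\frac\mu2U+\frac\mu{16}\big(U+(N+2)V(\mathbf c)\big)+\frac{7N\delta^2}{3\mu}.
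\]
Since $N\ge100\kappa\ge100$, it follows that
\[
\E V(\mathbf c_{s+1})=\frac UN\le\frac{16}{23}\Big(\Big(\frac{12}{100}+\frac{102}{1600}\Big)V(\mathbf c)+\frac{7r_s^2}{108}\Big)\le\frac{V(\mathbf c)}6+\frac{r_s^2}{12}.
\]
Taking full expectations and using induction, one obtains $\E V(\mathbf c_s)\le r_s^2$ and $\E U\le Nr_s^2/4$. By \eqref{eq:V}, $\E\|\mathbf c_s-\mathbf x^*\|^2\le4\mathrm e\,m4^{-s}\le11m4^{-s}$. The series $\sum_s3^s\|\mathbf c_s-\mathbf x^*\|^2$ has finite mean, which gives the almost sure claim.

It remains to apply Lemma~\ref{lem:eval}. For $k\ge1$, one has $\E\|\mathbf w_k-\mathbf x^*\|^2\le2\E U\le Nr_s^2$. For $k=0$, \eqref{eq:tail} gives $\|w_{j,0}-c_j\|_1\le2a_j(c_j)\le4\|c_j-x_j^*\|_1$, so $\E\|\mathbf w_0-\mathbf x^*\|^2\le50r_s^2\le Nr_s^2$. Rounding preserves zeros. Each argument of $\Sum^0$ is therefore a difference of two vectors with at most $K+n$ nonzero entries, and one may take $S=2m(K+n)=\cO(m\kappa)$. Under the support condition, the same holds for $\Sum^l$. The bounds follow from $\kappa=\Gamma\kappa_1=\cO(\kappa_1\ln d)$, with $\lceil\log_4(11m/\varepsilon)\rceil$ stages.
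\end{proof}

\begin{rem}
The support of the NE is not known to the agents, and no strict complementarity is assumed. The support condition holds whenever an agent's cost depends on the aggregate only through the resources that the agent uses. The step count in Theorem~\ref{th:dense} has the order of the centralized bound in \cite{Kot}. The step count in Theorem~\ref{th:sparse} is still linear in the condition number, although $F$ is only ever evaluated at sparse profiles.
\end{rem}

By Lemma~\ref{lem:tail}, a dense equilibrium forces $\kappa_1$ to be large. The next theorem needs no sparsity and uses the entropy, for which \eqref{eq:step} is a multiplicative update.

\begin{thm}\label{th:entropy}
Let Assumptions \ref{as:convex}, \ref{as:lip} and \ref{as:net} hold with $\Omega_j=\mathcal S_d$, $d\ge2$, and the $\ell_1$ norm. Given $N\ge1$, run one stage from the uniform strategies, with $\phi_j(u)=\sum_i[u]_i\ln[u]_i$, $\alpha=1/(12L)$, $\rho=L/(\Lambda m^2dN)$, and the sampler \eqref{eq:sample} with $I_j=\emptyset$ and $n=N$. Then
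\begin{equation}\label{eq:gap}
\E\max_{\mathbf u\in\Omega}\frac1N\sum_{k=1}^N\ip{F(\mathbf w_k)}{\mathbf w_k-\mathbf u}\le\frac{19\Gamma Lm}N,
\end{equation}
and the inter-cluster traffic is $\cO\big(m\tau N^2\ln^2(2\beta\tau mdN(1+H)\Lambda/L)\big)$ bits. If also $\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge\mu_2\|\mathbf x-\mathbf x^*\|_2^2$ on $\Omega$ for an NE $\mathbf x^*$ and some $\mu_2>0$, then the average $\bar{\mathbf w}$ of $\mathbf w_1,\dots,\mathbf w_N$ satisfies $\E\|\bar{\mathbf w}-\mathbf x^*\|_2^2\le19\Gamma Lm/(\mu_2N)$.
\end{thm}

\begin{proof}
The entropy is $1$-strongly convex by Pinsker's inequality. The iterates $\mathbf x_k$ stay positive, so \eqref{eq:three} remains valid. Here $D(\mathbf c_0,\mathbf u)\le m\ln d$, $\|\mathbf x_k-\mathbf u\|\le2\sqrt m$ and $\sigma^2\equiv4\Gamma m/N$. Also \eqref{eq:err} holds with $\delta=L/N$. By Lemma~\ref{lem:stage}, the left side of \eqref{eq:gap} is at most
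\[
\frac{Lm}N\Big(12\ln d+2+16\Gamma+\frac43\Big)\le\frac{19\Gamma Lm}N .
\]
The traffic bound follows from Lemma~\ref{lem:sum} with $S=2mN$, because \eqref{eq:B} gives $B\le(4m^{3/2}+H)/\rho+4md$. For the last claim, take $\mathbf u=\mathbf x^*$ and use the convexity of $\|\cdot\|_2^2$.
\end{proof}

Two restrictions in Theorem~\ref{th:sparse} cannot simply be dropped. The traffic must grow with $\kappa_1$, and some condition on the costs is needed inside a cluster. The following result concerns arbitrary randomized two-party protocols that exchange at most $b$ bits and succeed with probability at least $2/3$ on each instance. Markov's inequality converts the guarantees of Theorem~\ref{th:sparse} to this form.

\begin{thm}\label{th:lower}
Consider two-agent games satisfying Assumptions \ref{as:convex}, \ref{as:lip} and \ref{as:simplex}, in which each agent knows only its own cost.
\begin{itemize}
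\item[(i)] Let the agents form two clusters, and let $1\le\nu\le d/2$ be an integer. On games with $\kappa_1\le16\nu$, finding each agent's own equilibrium strategy with $\ell_1$ error less than $1/\nu$ requires $b\ge\nu\log_2\lfloor d/\nu\rfloor-2$.
\item[(ii)] Let the agents form one cluster. On games with $\kappa_1\le4$, finding each agent's own equilibrium strategy with $\ell_1$ error less than $1$ requires $b\ge c_*d$ for all large $d$, where $c_*>0$ is absolute.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix $\nu$ disjoint blocks of $\lfloor d/\nu\rfloor$ indices. Let $u$ be the uniform distribution on a set with one index from each block. Take $f_1=\frac12\|x_1-u\|_2^2$ and $f_2=\frac12\|2x_2-z\|_2^2$. Then $F(\mathbf x)=(x_1-u,x_2-x_1)$ and $\mathbf x^*=(u,u)$, and $L=\Lambda=2$ are valid. Also $\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge\frac12\|\mathbf x-\mathbf x^*\|_2^2$, so \eqref{eq:cone} permits $\mu_1=1/(8\nu)$.

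There are $\lfloor d/\nu\rfloor^\nu$ choices of $u$, at mutual distances at least $2/\nu$. Fix the random coins so that at least two thirds of them are solved. The output of agent $2$ depends only on the transcript, and there are fewer than $2^{b+1}$ transcripts. Hence $2^{b+1}\ge\frac23\lfloor d/\nu\rfloor^\nu$.

(ii) Let the agents hold sets $A_1,A_2\subset\{1,\dots,d-1\}$ with $|A_1\cap A_2|\le1$. Deciding whether such sets intersect, with success probability $2/3$, requires a number of bits linear in $d$ \cite{KS,Raz}. Put
\[
u_j=\tfrac34e_d+\sum_{i\in A_j}e_i,\qquad f_j(x_j,z)=\tfrac18\|x_j\|_2^2-\ip{u_j}z .
\]
Then $F_j(\mathbf x)=\frac14x_j-u_1-u_2$, and $L=\Lambda=\frac14$ are valid. Let $i^*$ be the common element if there is one, and $i^*=d$ otherwise. Entry $i^*$ of $u_1+u_2$ exceeds all others by at least $\frac12$. Thus $\mathbf x^*=(e_{i^*},e_{i^*})$ is an NE. By \eqref{eq:cone},
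\[
\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}\ge\tfrac14\|\mathbf x-\mathbf x^*\|_2^2\ge\tfrac1{16}\|\mathbf x-\mathbf x^*\|^2,
\]
so $\kappa_1=4$ is admissible. Distinct vertices are at distance $2$. An output with error less than $1$ therefore identifies $i^*$ and decides the question.
\end{proof}

A related linear lower bound for distributed $\ell_1/\ell_\infty$ learning appears in \cite{Ach}.

Finally, consider the algorithm of \cite{Zhu}, which needs no network constants. It uses the Euclidean norm and the estimate $g_{j,k}=\nabla_1f_j(x_{j,k},mv_{j,k})+m^ly_{j,k}$ for $j\in\mathcal M^l$. Let $C_k^0$ and $C_k^l$ be the weight matrices, and let $u_{j,k}=\nabla_2f_j(x_{j,k},mv_{j,k})$. The trackers are
\[
\mathbf v_{k+1}=C_k^0\mathbf v_k+\Delta\mathbf x_{k+1},\qquad\mathbf y^l_{k+1}=C_k^l\mathbf y^l_k+\Delta\mathbf u^l_{k+1},\qquad\mathbf v_0=\mathbf x_0,\quad\mathbf y_0=\mathbf u_0 .
\]
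The strategy update is \eqref{eq:step} with $\alpha(2g_{j,k}-g_{j,k-1})$ replaced by $\alpha_k(g_{j,k}+\lambda_k\Delta g_{j,k})$, where $\Delta\mathbf g_0=0$ and
\[
p_0=\frac{5L}\mu\ge5,\quad\alpha_k=\frac1{\mu(k+p_0-1)},\quad\theta_k=(k+p_0)(k+p_0+1),\quad\lambda_k=\frac{\theta_{k-1}\alpha_{k-1}}{\theta_k\alpha_k}.
\]

\begin{thm}\label{th:original}
Under the hypotheses of \cite[Theorem 2]{Zhu}, this algorithm satisfies $\sup_kk^2D(\mathbf x_k,\mathbf x^*)<\infty$. There is an instance with $D(\mathbf x_k,\mathbf x^*)\ge9/(2(k+3)^2)$ for all $k$.
\end{thm}

\begin{proof}
In this proof, $C$ denotes constants that depend on the instance but not on time. Put $D_k=D(\mathbf x_k,\mathbf x^*)$, $\Delta\mathbf x_0=0$ and $P_t=\sum_{k=1}^t\theta_k\|\Delta\mathbf x_k\|^2$. Call a nonnegative sequence $(\zeta_k)$ \emph{dominated} if $\sum_{k\le t}\theta_k\zeta_k^2\le C(1+P_t)$ for all $t$. The sequences $\eta^k$ and $\|\Delta\mathbf x_k\|$ are dominated. Sums, multiples and one-step delays preserve this property. So does convolution with $\eta^k$, by Young's convolution inequality and $\sqrt{\theta_k/\theta_i}\le1+k-i$ for $k\ge i$.

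The mean of the $v_{j,k}$ is $\psi(\mathbf x_k)/m$. Unrolling the recursion and using Lemma~\ref{lem:mix} gives
\[
\|v_{j,k}-\psi(\mathbf x_k)/m\|\le C\Big(\eta^k+\sum_{i=1}^k\eta^{k-i}\|\Delta\mathbf x_i\|\Big),
\]
which is dominated. Hence $\|\Delta\mathbf v_k\|$ is dominated, and so is $\|\Delta\mathbf u_k\|$ by Lipschitz continuity. The same unrolling shows that $\|m^ly_{j,k}-\sum_{i\in\mathcal M^l}u_{i,k}\|$ is dominated. By Lipschitz continuity again, $\|\mathbf g_k-F(\mathbf x_k)\|$ and $\|\Delta\mathbf g_k\|$ are dominated.

Let $\omega_k=\theta_{k-1}\alpha_{k-1}=\theta_k\alpha_k\lambda_k$. Multiply the three-point inequality for the step to $\mathbf x_k$ by $\theta_{k-1}$, and expand as in Lemma~\ref{lem:step}:
\begin{align*}
\omega_k\ip{\mathbf g_k}{\mathbf x_k-\mathbf x^*}\le{}&\theta_{k-1}\big(D_{k-1}-D_k-\tfrac12\|\Delta\mathbf x_k\|^2\big)+\omega_k\ip{\Delta\mathbf g_k}{\mathbf x_k-\mathbf x^*}\\
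&-\omega_{k-1}\ip{\Delta\mathbf g_{k-1}}{\mathbf x_{k-1}-\mathbf x^*}-\omega_{k-1}\ip{\Delta\mathbf g_{k-1}}{\Delta\mathbf x_k}.
\end{align*}
The left side is at least $\omega_k(2\mu D_k-\|\mathbf g_k-F(\mathbf x_k)\|\sqrt{2D_k})$. The parameters satisfy
\[
\theta_{k-1}+2\mu\omega_k\ge\theta_k,\qquad\theta_{k-1}\ge\theta_k/2,\qquad\omega_{k-1}+\omega_k\le C\theta_k/k .
\]
Sum over $1\le k\le t$, and use $\|\Delta\mathbf x_k\|\le\sqrt{2D_k}+\sqrt{2D_{k-1}}$ in the last inner product. This gives
\[
\theta_tD_t+\tfrac14P_t\le\theta_0D_0+\sum_{k=1}^t\frac{\theta_k}k\zeta_k\sqrt{D_k},
\]
where $\zeta_k=C(\|\mathbf g_k-F(\mathbf x_k)\|+\|\Delta\mathbf g_k\|+\|\Delta\mathbf g_{k-1}\|)$ is dominated. By Young's inequality, the sum is at most $\frac14(1+P_t)+C\sum_{k=1}^t\theta_kD_k/k^2$. Thus
\[
\theta_tD_t\le C+C\sum_{k=1}^t\theta_kD_k/k^2 .
\]
Choose $k_0$ with $C\sum_{k>k_0}k^{-2}\le\frac12$. Then $W_t=\max_{k\le t}\theta_kD_k$ obeys $W_t\le C'+\frac12W_t$ with $C'$ independent of $t$. Hence $W_t$ is bounded.

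For the lower bound, take one agent with $\Omega_1=[-1,1]$, $f_1(x,z)=\phi_1(x)=x^2/2$, $L=\mu=1$ and $x_{-1}=x_0=1$. Then $\alpha_k=1/(k+4)$ and $0<\lambda_k\le1$. If $0<x_k\le x_{k-1}\le2x_k$, then $x_k+\lambda_k\Delta x_k\in[0,x_k]$, so $(1-\alpha_k)x_k\le x_{k+1}\le x_k$. The hypothesis therefore propagates, and $x_k\ge\prod_{i<k}\frac{i+3}{i+4}=3/(k+3)$.
\end{proof}

\section{Illustrative Examples}

Two examples are worked out analytically, with $m$ and the network held fixed. The numerical constants of Algorithm~\ref{alg} are conservative, so the savings are asymptotic in $d$. No numerical experiments are reported.

First, take the demand response costs of \cite{Zhu}, namely $f_j(x_j,z)=\|x_j-\hat x_j\|_2^2+\ip{\varpi z+\tilde u}{x_j}$ with price slope $\varpi>0$. Let each user spread one unit of demand over $d$ slots, so that $\Omega_j=\mathcal S_d$. For $j\in\mathcal M^l$,
\[
F_j(\mathbf x)=2(x_j-\hat x_j)+\tilde u+\varpi\psi(\mathbf x)+\varpi\sum_{i\in\mathcal M^l}x_i .
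\]
This map is $2$-strongly monotone in the Euclidean norm, and $L=\Lambda=2+2\varpi m$ are valid for the $\ell_1$ norm. If each user occupies at most $\nu\le d$ slots at the NE, then \eqref{eq:cone} permits $\kappa_1=4\nu(1+\varpi m)$. Since $\nabla_2f_j=\varpi x_j$, the support condition holds and $H\le2$. For fixed $\varpi$, Theorem~\ref{th:sparse} bounds the expected traffic on both networks by $\cO(\nu^2\ln^4d\,\ln(1/\varepsilon))$ bits. This holds even if the private profiles $\hat x_j$ are dense.

Second, let $d\ge3$ be odd, let $v=(0,1,-1,\dots,1,-1)^\top$, and let $A=vv^\top$. Two singleton clusters on $\mathcal S_d$ have the costs
\[
f_1=\tfrac12\|x_1-e_1\|_2^2+\ip{x_1}{A(z-x_1)},\qquad f_2=\tfrac12\|x_2-e_1\|_2^2-\ip{x_2}{A(z-x_2)}.
\]
Then $F(\mathbf x)=(x_1-e_1+Ax_2,\;x_2-e_1-Ax_1)$, $\mathbf x^*=(e_1,e_1)$ and $\ip{F(\mathbf x)}{\mathbf x-\mathbf x^*}=\|\mathbf x-\mathbf x^*\|_2^2$. The direction $v$ is tangent to the simplex and $Av=(d-1)v$, so the Euclidean condition number is at least $d-1$. In the $\ell_1$ norm, $L=\Lambda=2$ and $\mu_1=1/4$ are valid. Theorem~\ref{th:sparse} gives $\cO(\ln d\,\ln(1/\varepsilon))$ steps, whereas any bound proportional to the Euclidean condition number grows at least linearly in $d$.

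\section{Conclusion}

For Lipschitz, restricted strongly monotone MAGs with known game and network constants, the $\cO(1/k)$ guarantee of \cite{Zhu} has been strengthened to linear convergence with finite-bit messages. For games on simplices that are well conditioned in the $\ell_1$ norm, the expected inter-cluster traffic is polylogarithmic in the dimension, whereas cooperation inside a cluster can require linearly many bits. It remains open whether the factors $m$ and $\kappa_1^2$ in \eqref{eq:traffic} can be reduced, whether the bound extends to general polytopes, and whether it can be attained without knowledge of the network constants.

\end{document}
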